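# The Best of Any Two Mechanisms: Merging the Distortion Worlds in Voting and Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that receive the agents' full rankings of $m$ alternatives and select a winner, a matching, or, more generally, a distinct alternative for each of several fixed groups of agents. Such mechanisms are evaluated either by their expected cost in a hidden metric space or by their welfare under hidden utilities. Gkatzelis, Latifian, and Shah designed particular voting rules that do well in both of these worlds.

We prove that *any* two mechanisms can be merged. Given mechanisms $f$ and $g$ and any $\delta\in(0,1]$, we construct one whose expected cost is at most $2^{O(1/\delta)}$ times that of $f$ in every consistent metric, and whose Nash welfare is at least $1-\delta$ times that of $g$ under all consistent utilities. On every instance, its utilitarian distortion is at most $1+\delta$ times that of $g$, plus $\delta\sqrt m$. Hence every voting rule can be given constant metric distortion while its worst-case utilitarian distortion grows by at most one percent. In one-sided matching the additive term disappears, and every agent keeps a $1-\delta$ fraction of her expected utility. Alternatively, one can keep the cost of $f$ up to a factor $1+\varepsilon$ and obtain utilitarian distortion $O(\sqrt m/\varepsilon)$. We show that the exponential dependence on $1/\delta$ is necessary in matching, and that an additive term of order $\sqrt m$ is necessary in voting.

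## 1 Introduction

A mechanism that sees only rankings cannot tell how strongly the agents feel about the alternatives. Its *distortion* is the worst-case factor that it loses as a result [17]. The value of this factor depends on what is assumed about the hidden preferences, and two assumptions dominate the literature.

- In the *utilitarian* world, each agent divides one unit of utility among the alternatives, and the goal is high social welfare.
- In the *metric* world, agents and alternatives are points of a metric space, and the goal is a small total distance.

A designer rarely knows which assumption is right. Gkatzelis, Latifian, and Shah [14] therefore asked for voting rules that are good under both. Their Truncated Harmonic rule has metric distortion $3+\varepsilon$ and utilitarian distortion $O(\sqrt m\log m/\varepsilon)$. They left open whether similar guarantees exist for other problems.

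Their analysis depends on the harmonic probabilities, so it does not help a designer who has reasons to use another rule. Nor can she simply randomize between her rule and a good metric rule. Her rule may put probability on an arbitrarily distant alternative, and then every nontrivial mixture has unbounded metric distortion.

We ask whether the two worlds are compatible in general. Can an arbitrary mechanism acquire the metric guarantee of another while remaining almost as good for the agents? We show that it can, in a model where fixed groups of agents must receive distinct alternatives. Voting is the case of a single group, and one-sided matching is the case of singleton groups.

| Setting | Mechanism | Metric distortion | Utilitarian distortion |
|---|---|---|---|
| Voting | Stable Lottery [12] | Unbounded | $O(\sqrt m)$ |
| Voting | Truncated Harmonic [14] | $3+\varepsilon$ | $O(\sqrt m\log m/\varepsilon)$ |
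| Voting | Theorem 2, Remark 1 | $O(\delta^{-4})\,M$ | $(1+\delta)U+\delta\sqrt m$ |
| Matching | Theorem 1 | $2^{O(1/\delta)}M$ | $(1+\delta)U$ |
| Any groups | Theorem 2 | $2^{O(1/\delta)}M$ | $(1+\delta)U+\delta\sqrt m$ |
| Any groups | Theorem 3 | $(1+\varepsilon)M$ | $O(\sqrt m/\varepsilon)$ |

*Table 1. Here $M$ is the metric distortion of any mechanism and $U$ is the utilitarian distortion of any other. The last four rows hold instance by instance.*

### 1.1 Our Results

**Merging two mechanisms.** Our main result is Theorem 2. For any $f$ and $g$, it gives a mechanism with the expected cost of $f$, up to a factor that depends only on $\delta$. Each agent receives a share of what $g$ gives her, in the sense of stochastic dominance, and the geometric mean of these shares is at least $1-\delta$. The utilitarian distortion and the proportional fairness of $g$ are kept up to a factor $1+\delta$ and additive terms $\delta\sqrt m$ and $\delta\ln m$, respectively.

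For worst-case guarantees in voting, known lower bounds absorb these additive terms. So any voting rule can be given constant metric distortion at an arbitrarily small relative loss in worst-case utilitarian distortion, worst-case proportional fairness, and Nash welfare, all at once (Corollary 1).

**Matching.** In one-sided matching, *every* agent keeps a $1-\delta$ share (Theorem 1). Consequently, each instance has a single lottery that is within $1+\delta$ of that instance's optimal utilitarian distortion and within $2^{O(1/\delta)}$ of its optimal metric distortion.

**Favoring the metric world.** Theorem 3 keeps the cost of $f$ up to $1+\varepsilon$ and achieves utilitarian distortion $O(\sqrt m/\varepsilon)$. These two guarantees extend to committees with additive preferences and to rankings with known position weights. For those models, this addresses a question raised in [14].

**Limits.** Section 6 shows that neither the exponential constant nor the additive $\sqrt m$ term can be removed. It also shows that merging fails for committees in which each agent chooses her own representative.

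### 1.2 Related Work

The closest work is [14]. We take from it the idea of starting at a good metric outcome and letting agents move probability only toward alternatives that they prefer to it.

In randomized voting, the optimal utilitarian distortion is $\Theta(\sqrt m)$ [6, 12], and the optimal proportional fairness is $\Theta(\log m)$ [12]. Metric distortion was introduced in [2]. Its optimal deterministic value is $3$ [13], and the best randomized upper bound we know of is $2.1248$ [7]. For matching $n$ agents to $n$ items, there is a metric lower bound of $\Omega(\log n)$ [1] and a randomized upper bound of $O(n^{\log_4 3})$ [9]. Rankings as outcomes were studied in the utilitarian world in [3] and in the metric world in [16]. Each of these results concerns one world. Our group model resembles the line-up elections of [4].

Several ingredients of our proofs have precedents. The continuous payments in Section 3 are in the spirit of Phragmén's method and of simultaneous eating [5]. The doubling estimate in Lemma 2 and the example in Proposition 1 follow the analysis of greedy matching and serial dictatorship [8, 15]. The fixed-point and integration argument in Lemma 5 builds on stable lotteries [11], activation functions [10], and ordinal Lindahl equilibria [18]. The use of stability to bound utilitarian distortion is due to [12].

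## 2 Preliminaries

Let $\mathcal N$ be a set of $n$ agents and $\mathcal A$ a set of $m\ge2$ alternatives. Agent $i$ has a strict ranking $\succ_i$ of $\mathcal A$ and a weight $w_i>0$, with $\sum_i w_i=1$. We write $w(E)=\sum_{i\in E}w_i$.

**Instances and mechanisms.** The agents are partitioned into $m$ *groups*, some of which may be empty. The rankings, weights, and groups form an *instance*. An *outcome* $x$ is a bijection from groups to alternatives, and $x_i$ is the alternative of agent $i$'s group. A *lottery* is a distribution over outcomes, and a *mechanism* maps instances to lotteries. We work on a fixed instance, so most statements are about lotteries.

In *voting*, weights are equal and only one group is nonempty. In *matching*, weights are equal and every nonempty group is a singleton.

### 2.1 Metric Framework

A pseudometric $d$ on $\mathcal N\cup\mathcal A$ is *consistent* if $b\succ_i c$ implies $d(i,b)\le d(i,c)$. The social cost of a lottery $p$ is
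$$\mathsf{SC}(p,d)=\mathbb E_{x\sim p}\sum_i w_i\,d(i,x_i).$$
Its metric distortion $\mathsf{dist}^{\mathsf M}(p)$ is the least $D\in[1,\infty]$ such that $\mathsf{SC}(p,d)\le D\cdot\mathsf{SC}(y,d)$ for all outcomes $y$ and all consistent $d$.

We say that $p$ is *$C$-safe for* a lottery $f$ if $\mathsf{SC}(p,d)\le C\cdot\mathsf{SC}(f,d)$ for every consistent $d$. This implies $\mathsf{dist}^{\mathsf M}(p)\le C\cdot \mathsf{dist}^{\mathsf M}(f)$.

### 2.2 Utilitarian Framework

Utilities $u_i:\mathcal A\to\mathbb R_{\ge0}$ are *consistent* if $b\succ_i c$ implies $u_i(b)\ge u_i(c)$. They are *unit-sum* if $\sum_b u_i(b)=1$ for each $i$. Define
$$u_i(p)=\mathbb E_{x\sim p}\,u_i(x_i),\qquad \mathsf{SW}_E(p)=\sum_{i\in E}w_iu_i(p),\qquad \mathsf{SW}=\mathsf{SW}_{\mathcal N}.$$
The utilitarian distortion $\mathsf{dist}^{\mathsf U}(p)$ is the supremum of $\mathsf{SW}(y)/\mathsf{SW}(p)$ over outcomes $y$ and consistent unit-sum utilities. The *Nash welfare* of $p$ is $\prod_i u_i(p)^{w_i}$.

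Let $p_i(\succeq b)=\Pr_{x\sim p}[x_i\succeq_i b]$. Following [12], the *proportional fairness* of $p$ is
$$\mathsf{PF}(p)=\max_y\sum_i\frac{w_i}{p_i(\succeq y_i)}.$$
This is the worst case of $\sum_i w_i u_i(y_i)/u_i(p)$ over outcomes and consistent utilities, so smaller is better.

**Shares.** Lottery $p$ gives agent $i$ a *$\lambda$-share of* $q$ if $p_i(\succeq b)\ge\lambda\, q_i(\succeq b)$ for all $b$. Every consistent utility function is a nonnegative combination of indicators of prefixes of $\succ_i$. A $\lambda$-share therefore guarantees $u_i(p)\ge\lambda u_i(q)$ for every consistent $u_i$, normalized or not.

### 2.3 Anchors

In Sections 3 and 4 we fix an outcome $x$, called the *anchor*, and name each group after the alternative that it receives in $x$. Thus group $a$ is $\mathcal N_a=\{i:x_i=a\}$, and its weight is $\omega_a=w(\mathcal N_a)$. Outcomes become permutations of $\mathcal A$, with $x$ the identity. By the triangle inequality, every outcome $y$ satisfies
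$$\mathsf{SC}(y,d)\le \mathsf{SC}(x,d)+\sum_a\omega_a\,d(a,y(a)).\tag{1}$$
For $B\subseteq\mathcal A$, let $\omega(B)=\sum_{a\in B}\omega_a$.

## 3 Repairing an Arbitrary Lottery

This section turns any lottery $q$ into one that is safe for the anchor and gives most agents almost all of their share of $q$. We will need to complete partial assignments without knowing the metric.

**Lemma 1.** Let $S\subseteq B\subseteq\mathcal A$. Every injection $o:S\to B$ extends to a permutation of $B$ such that, for every pseudometric $d$ and every $a\in B$,
$$d(a,o(a))\le\sum_{b\in S}d(b,o(b)).$$

*Proof.* The arcs $b\to o(b)$ divide $B$ into cycles and paths, where a path may be a single vertex. The last vertices of the paths are exactly the elements of $B\setminus S$. Map each of them to the first vertex of its path, and apply the triangle inequality. ∎

### 3.1 Cut and Trade

**Definition 1 (Cut and Trade).** The inputs are an anchor $x$, a lottery $q$, an integer $K\ge2$, and $\gamma\in(0,1]$.

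1. **Cut.** Draw a permutation $y\sim q$. Divide each cycle of length $s\ge 2K$ into $\lfloor s/K\rfloor$ consecutive segments with lengths in $[K,2K)$, rotating the division uniformly at random. Close each segment into a cycle by mapping its last element to its first. Call the resulting permutation $y'$, and call the vertex sets of its cycles *blocks*. Let $\mu(B)$ be the probability that $B$ is a block.

2. **Pay.** This step is deterministic and uses $\mu$ rather than the realized blocks. An *objection* is a tuple $(B,a,b,c)$ with $\mu(B)>0$ and $a,b,c\in B$. Its *supporters* are the agents $i\in\mathcal N_a$ with $b\succ_i c$.

   Give agent $i$ a budget of $8K^3w_i/\gamma$, and call her *active* while some of it remains. Time runs from $0$ to $1$. Whenever an objection has an active supporter, the lowest-indexed one is its *witness* and pays for it at rate $\mu(B)\omega(B)$. Let $\theta_i$ be the time at which $i$ exhausts her budget, or $1$ if she does not do so earlier.

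3. **Trade.** Draw $t\in[0,1)$ uniformly and independently. For each realized block $B$, let $S\subseteq B$ be the groups that have an agent active at time $t$. Consider the injections $o:S\to B$ that give every active agent of these groups an alternative at least as good as under $y'$. The restriction of $y'$ is one of them. Choose one that minimizes the sum of these agents' ranks for their alternatives, where rank $1$ is best. Extend it to $B$ by Lemma 1, and output the union of the resulting permutations.

An objection says that group $a$ should not be moved from $b$ to $c$. Its witness certifies that $b$ is not much farther from $a$ than $c$ is. If it has no witness, the move harms no active agent. The budgets prevent us from relying too heavily on any one witness, and the cuts prevent errors from compounding along long cycles.

### 3.2 Metric Guarantee

Fix a consistent $d$. Let $R(B,t)$ be the sum of $d(i,x_i)$ over the objections with first coordinate $B$ that have a witness at time $t$, where $i$ denotes that witness.

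**Lemma 2.** The permutation $o$ chosen for block $B$ at time $t$ satisfies $d(a,o(a))\le4^KR(B,t)$ for all $a\in B$.

*Proof.* Write $R=R(B,t)$. Order $S=\{a_1,\dots,a_k\}$ so that $\ell_j=d(a_j,o(a_j))$ is nondecreasing. Put $L_j=\ell_1+\dots+\ell_j$ and $L_0=0$. We claim that
$$\ell_j\le L_{j-1}+2R\qquad\text{for every }j.\tag{2}$$

Suppose that (2) fails for some $j$. Use Lemma 1 to extend the restriction of $o$ to $\{a_1,\dots,a_{j-1}\}$ to a permutation $o'$ of $B$. Take any $a\in\{a_j,\dots,a_k\}$, and put $b=o(a)$ and $c=o'(a)$. Then
$$d(a,c)+2R\le L_{j-1}+2R<\ell_j\le d(a,b).$$
In particular, $b\ne c$. If an active agent of $\mathcal N_a$ preferred $b$ to $c$, the objection $(B,a,b,c)$ would have a witness $i$. This would give
$$d(a,b)\le d(a,i)+d(i,b)\le d(a,i)+d(i,c)\le 2d(i,a)+d(a,c)\le 2R+d(a,c),$$
which contradicts the previous display.

Hence all active agents of groups $a_j,\dots,a_k$ strictly prefer $o'$ to $o$. The other groups in $S$ receive the same alternatives under both. This contradicts the choice of $o$ and proves (2).

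It follows that $L_j\le2L_{j-1}+2R$. Since $k\le2K-1$, we get $L_k\le2^{k+1}R\le4^KR$. By Lemma 1, $d(a,o(a))\le L_k$ for every $a\in B$. ∎

**Lemma 3.** The output $p$ of Cut and Trade is $(1+8K^34^K/\gamma)$-safe for $x$.

*Proof.* By (1) and Lemma 2,
$$\mathsf{SC}(p,d)-\mathsf{SC}(x,d)\le4^K\int_0^1\sum_B\mu(B)\,\omega(B)\,R(B,t)\,dt.$$
The coefficient of $d(i,x_i)$ in the integral is exactly the total payment of agent $i$. This is at most $8K^3w_i/\gamma$. ∎

### 3.3 Utilitarian Guarantee

**Lemma 4.** Cut and Trade gives each agent $i$ a $(1-1/K)\theta_i$-share of $q$. Moreover:

1. $w(\{i:\theta_i<t\})\le\gamma t$ for every $t\in(0,1]$.
2. $\prod_i\theta_i^{w_i}\ge e^{-\gamma}$ and $\sum_iw_i\theta_i\ge1-\gamma/2$.
3. If $w_i\ge\gamma\max_a\omega_a$, then $\theta_i=1$.

*Proof.* Conditional on $y$, the cuts change a given group's alternative with probability at most $1/K$. Independently, agent $i$ is active with probability $\theta_i$. If she is active and her group is not cut, she receives an alternative at least as good as $y_i$. This proves the share guarantee.

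The blocks partition $\mathcal A$, so $\sum_B\mu(B)\omega(B)=1$. Each set $B$ has at most $8K^3$ objections, so at most $8K^3t$ has been paid by time $t$. Every agent with $\theta_i<t$ has paid $8K^3w_i/\gamma$. This proves part 1.

Part 2 follows by integration:
$$\sum_iw_i\ln\frac1{\theta_i}=\int_0^\infty w(\{i:\theta_i<e^{-s}\})\,ds\le\gamma,\qquad \sum_iw_i\theta_i\ge\int_0^1(1-\gamma t)\,dt.$$

For part 3, an agent of group $a$ pays at rate at most
$$4K^2\sum_{B\ni a}\mu(B)\omega(B)\le8K^3\max_b\omega_b.$$
Under the stated condition, her budget lasts until time $1$. ∎

This already settles the case of small groups.

**Theorem 1.** Suppose that weights are equal and each group has at most $r$ agents; in matching, $r=1$. Let $f$ and $g$ be any lotteries, and let $\delta,\varepsilon\in(0,1]$.

1. Some lottery is $r2^{O(1/\delta)}$-safe for $f$ and gives every agent a $\frac1{1+\delta}$-share of $g$.
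2. Some lottery is $(1+\varepsilon)$-safe for $f$ and gives every agent an $\Omega(\varepsilon/r)$-share of $g$.

*Proof.* Draw $x\sim f$, and run Cut and Trade on $g$ with $K=\lceil2/\delta\rceil$ and $\gamma=1/r$. By Lemma 4, every $\theta_i$ equals $1$, so every share is at least $1-\delta/2\ge1/(1+\delta)$. Lemma 3 bounds the cost.

For $\delta=1$, this lottery is $(1+1024r)$-safe for $f$. For part 2, use it with probability $\varepsilon/(1024r)$, and use $f$ otherwise. ∎

For example, when matching $n$ agents to $n$ items, let $f$ be the mechanism of [9] and let $g$ be Probabilistic Serial [5]. We obtain metric distortion $O(n^{\log_43})$, while each agent keeps 99% of her expected utility under Probabilistic Serial, whatever her consistent utility function is.

## 4 Compensating the Exhausted Agents

With large groups, some agents may exhaust their budgets. Their total weight is small, but they may account for nearly all of the optimal welfare. We serve them separately through a market for swaps.

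Throughout this section, fix an anchor $x$, a number $\gamma\in(0,1]$, and a set $E\subseteq\mathcal N$ with $w(E)\le\gamma$. Let $E_{ab}=\{i\in E\cap\mathcal N_a:b\succ_i a\}$.

**Definition 2 (Affordable swap plan).** A *swap plan* consists of numbers $z_{ab}\ge0$, for $a\ne b$, such that
$$\deg_a(z):=\sum_{b\ne a}(z_{ab}+z_{ba})\le1\qquad\text{for all }a.$$
It is *affordable* if there are payments $\kappa_{ib}\ge0$, for $i\in E$ and $b\succ_ix_i$, such that $\sum_b\kappa_{ib}\le1$ for each $i$ and
$$\gamma z_{ab}(\omega_a+\omega_b)\le\sum_{i\in E_{ab}}w_i\kappa_{ib}\qquad\text{for all }a\ne b.$$

Given a swap plan, form the matrix with off-diagonal entries $(z_{ab}+z_{ba})/2$ and diagonal entries $1-\deg_a(z)/2$. It is doubly stochastic. By the Birkhoff–von Neumann theorem, it is the matrix of assignment probabilities of a lottery, which we call $p^z$.

For $b\succ_ix_i$, let $z_i(b)=\sum_{c\succeq_ib}z_{x_ic}$. Then
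$$p^z_i(\succeq b)\ge\begin{cases}z_i(b)/2&\text{if }b\succ_ix_i,\\ 1/2&\text{otherwise.}\end{cases}\tag{3}$$

If $b\succ_ix_i$, then $d(x_i,b)\le d(x_i,i)+d(i,b)\le2d(i,x_i)$. So for an affordable plan, (1) gives
$$\mathsf{SC}(p^z,d)-\mathsf{SC}(x,d)\le\frac12\sum_{a\ne b}z_{ab}(\omega_a+\omega_b)d(a,b)\le\frac1\gamma\,\mathsf{SC}(x,d).\tag{4}$$

**Lemma 5.** For each $i\in E$, let $\varphi_i:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $\int_0^\infty\varphi_i\le1$. There is an affordable swap plan $z$ such that every outcome $y$ satisfies
$$\sum_{i\in E:\ y_i\succ_ix_i}w_i\,\varphi_i(z_i(y_i))\le4\gamma.$$

*Proof.* Define the demand for swap $(a,b)$ as $\Phi_{ab}(z)=\sum_{i\in E_{ab}}w_i\varphi_i(z_i(b))$. We give each alternative $a$ a price $\pi_a$.

Let $T=2+\sum_{i\in E}w_i\varphi_i(0)$. On the box $z_{ab}\in[0,2]$, $\pi_a\in[\gamma\omega_a,T]$, consider the map
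$$z_{ab}\mapsto z_{ab}+\Phi_{ab}(z)-\pi_a-\pi_b,\qquad \pi_a\mapsto\pi_a+\deg_a(z)-1,$$
with each coordinate clipped to its interval. The map is continuous, so Brouwer's theorem gives a fixed point $(z,\pi)$.

Suppose that $\deg_a(z)>1$. Then $\pi_a=T$, which exceeds every demand. This forces $z_{ab}=z_{ba}=0$ for all $b$, a contradiction. Thus $z$ is a swap plan, and in particular no $z_{ab}$ equals $2$. The fixed-point conditions now give:

- $\Phi_{ab}(z)\le\pi_a+\pi_b$, with equality whenever $z_{ab}>0$;
- $\pi_a=\gamma\omega_a$ whenever $\deg_a(z)<1$.

Set $\kappa_{ib}=z_{x_ib}\,\varphi_i(z_i(b))$. For fixed $i$, the intervals $[z_i(b)-z_{x_ib},\,z_i(b)]$ have disjoint interiors. Since $\varphi_i$ is nonincreasing, $\sum_b\kappa_{ib}\le\int_0^\infty\varphi_i\le1$. Also,
$$\sum_{i\in E_{ab}}w_i\kappa_{ib}=z_{ab}\Phi_{ab}(z)=z_{ab}(\pi_a+\pi_b)\ge\gamma z_{ab}(\omega_a+\omega_b),$$
so $z$ is affordable.

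Summing the equalities in this display over all pairs gives $\sum_a\pi_a\deg_a(z)\le w(E)\le\gamma$. The second condition gives $\pi_a\le\gamma\omega_a+\pi_a\deg_a(z)$. Hence $\sum_a\pi_a\le2\gamma$.

Finally, $y$ is a permutation, so the sum in the statement equals
$$\sum_{a:\,y(a)\ne a}\Phi_{a,y(a)}(z)\le2\sum_a\pi_a\le4\gamma.\qquad∎$$

Two choices of the functions $\varphi_i$ give the lotteries that we need. We write $s_+=\max(s,0)$.

**Lemma 6.** For every $\tau>0$, there is a lottery $p$ that is $(1+1/\gamma)$-safe for $x$ and satisfies
$$\mathsf{SW}_E(y)\le\frac2\tau\,\mathsf{SW}(p)+2\gamma\tau$$
for all outcomes $y$ and all consistent utilities with values in $[0,1]$.

*Proof.* If $\tau>1$, take $p=x$ and use $\mathsf{SW}_E(y)\le\gamma$. Otherwise, apply Lemma 5 with $\varphi_i(s)=\frac2\tau(1-s/\tau)_+$, and take $p=p^z$. Safety follows from (4).

If $i\in E$ and $y_i\succ_ix_i$, then (3) gives
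$$u_i(y_i)\le\frac{z_i(y_i)}\tau u_i(y_i)+\Big(1-\frac{z_i(y_i)}\tau\Big)_+\le\frac2\tau u_i(p)+\frac\tau2\varphi_i(z_i(y_i)).$$
Every other $i\in E$ has $u_i(y_i)\le2u_i(p)\le\frac2\tau u_i(p)$. Sum these bounds with weights $w_i$ and apply Lemma 5. ∎

**Lemma 7.** There is a lottery $p$ that is $(1+1/\gamma)$-safe for $x$ and satisfies
$$\sum_{i\in E}\frac{w_i}{p_i(\succeq y_i)}\le54\gamma\ln m\qquad\text{for all outcomes }y.$$

*Proof.* We first build a plan for top choices. For $a\ne b$, let $v_{ab}$ be the weight of the agents in $E\cap\mathcal N_a$ who rank $b$ first. Put
$$\rho_a=\gamma\omega_a+\sum_{b\ne a}(v_{ab}+v_{ba}),\qquad z'_{ab}=\frac{v_{ab}}{\rho_a+\rho_b},$$
with $z'_{ab}=0$ when $v_{ab}=0$. Then $\sum_a\rho_a\le3\gamma$, and $z'$ is a swap plan. It is affordable, with each agent paying $1$ for her top choice if that choice differs from $x_i$.

Let $E'$ be the set of $i\in E$ whose top choice $b$ differs from $x_i$, and put $\alpha_i=z'_{x_ib}>0$ for these agents. We have
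$$\sum_{i\in E'}\frac{w_i}{\alpha_i}=\sum_{(a,b):\,v_{ab}>0}(\rho_a+\rho_b)\le6\gamma m.$$

For $i\in E'$, define
$$\varphi_i(s)=\frac1{\ln m}\Big(\frac1{s+\alpha_i}-\frac1{m\alpha_i}\Big)_+,$$
and let $\varphi_i=0$ for $i\in E\setminus E'$. The displayed function vanishes beyond $(m-1)\alpha_i$, so its integral is at most $1$. Lemma 5 gives an affordable plan $z$ such that, for all $y$,
$$\sum_{i\in E:\ y_i\succ_ix_i}\frac{w_i}{z_i(y_i)+\alpha_i}\le4\gamma\ln m+6\gamma.$$

Take $p=(p^z+p^{z'})/2$, which is safe by (4). By (3), $p_i(\succeq y_i)\ge(z_i(y_i)+\alpha_i)/4$ for the agents in this sum, and $p_i(\succeq y_i)\ge1/2$ for the other agents of $E$. The total is therefore at most $16\gamma\ln m+26\gamma\le54\gamma\ln m$. ∎

## 5 Merging Two Mechanisms

Let $\mathsf{unif}$ be a lottery that gives each group each alternative with probability $1/m$, such as a uniformly random cyclic shift.

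### 5.1 Preserving the Utilitarian Guarantees

**Theorem 2 (Main theorem).** For every $\delta\in(0,1]$, there is a constant $C=2^{O(1/\delta)}$, depending only on $\delta$, with the following property. For every instance and all lotteries $f$ and $g$, there is a lottery $h$ such that:

**(a)** $h$ is $C$-safe for $f$.

**(b)** $h$ gives each agent $i$ a $\lambda_i$-share of $g$, where $\prod_i\lambda_i^{w_i}\ge1-\delta$. In particular, under all consistent utilities, its Nash welfare is at least $1-\delta$ times that of $g$.

**(c)** $\mathsf{dist}^{\mathsf U}(h)\le(1+\delta)\,\mathsf{dist}^{\mathsf U}(g)+\delta\sqrt m$.

**(d)** $\mathsf{PF}(h)\le(1+\delta)\,\mathsf{PF}(g)+\delta\ln m$.

*Proof.* It suffices to treat the case in which $f$ is a single outcome $x$, and then average over $x\sim f$. Averaging preserves all four claims: cost, welfare, and shares average linearly, the geometric mean is concave, and $\mathsf{PF}$ is convex.

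Set $K=\lceil8/\delta\rceil$, $\eta=1/K$, and $\gamma=\eta^4$. Note that
$$(1-2\eta)(1-\eta)^2\ge1-4\eta\ge\frac1{1+\delta}\ge\frac12.\tag{5}$$

Let $p^1$ be the output of Cut and Trade on $q=(1-\eta)g+\eta\,\mathsf{unif}$, with parameters $K$ and $\gamma$. Let $E=\{i:\theta_i<1\}$, so that $w(E)\le\gamma$ by Lemma 4. For this set $E$, let $p^2$ be the lottery of Lemma 6 with $\tau=1/\sqrt{\gamma m}$, and let $p^3$ be the lottery of Lemma 7. Define
$$h=(1-2\eta)p^1+\eta p^2+\eta p^3.$$

*Part (a).* By Lemmas 3, 6, and 7, each of the three lotteries is $C$-safe for $x$ with $C=1+8K^74^K$.

*Part (b).* By Lemma 4 and (5), we may take $\lambda_i=(1-4\eta)\theta_i$. The weighted geometric mean of these shares is at least $(1-4\eta)e^{-\gamma}\ge1-5\eta\ge1-\delta$.

*Part (c).* Fix consistent unit-sum utilities and an outcome $y$. Each agent $i\notin E$ has
$$u_i(h)\ge(1-2\eta)(1-\eta)\Big((1-\eta)u_i(g)+\frac\eta m\Big).$$
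Sum these inequalities with weights $w_i$. Using $w(\mathcal N\setminus E)\ge1-\eta$ and (5), we get
$$\mathsf{SW}_{\mathcal N\setminus E}(g)+\frac\eta m\le(1+\delta)\,\mathsf{SW}(h).\tag{6}$$
In particular, $\mathsf{SW}(h)\ge\eta/(2m)$.

The welfare of $g$ may come mostly from $E$, so we apply its distortion guarantee to a modified utility profile. Give each agent in $E$ utility $1/m$ for every alternative, and leave the other agents unchanged. This profile is still consistent and unit-sum. In terms of the original utilities, we obtain
$$\mathsf{SW}_{\mathcal N\setminus E}(y)\le\mathsf{dist}^{\mathsf U}(g)\Big(\mathsf{SW}_{\mathcal N\setminus E}(g)+\frac{w(E)}m\Big)\le(1+\delta)\,\mathsf{dist}^{\mathsf U}(g)\,\mathsf{SW}(h).$$
The last step uses $w(E)\le\eta$ and (6).

For the agents in $E$, combine Lemma 6 with $\mathsf{SW}(p^2)\le\mathsf{SW}(h)/\eta$ and $1\le2m\,\mathsf{SW}(h)/\eta$. This gives
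$$\mathsf{SW}_E(y)\le\frac{2/\tau+4\gamma\tau m}{\eta}\,\mathsf{SW}(h)=6\eta\sqrt m\,\mathsf{SW}(h)\le\delta\sqrt m\,\mathsf{SW}(h).$$
Adding the last two displays proves (c).

*Part (d).* Fix $y$. Agents outside $E$ have a $\frac1{1+\delta}$-share of $g$, so they contribute at most $(1+\delta)\mathsf{PF}(g)$ to $\sum_iw_i/h_i(\succeq y_i)$. By Lemma 7, the agents in $E$ contribute at most $54\gamma\ln m/\eta=54\eta^3\ln m\le\delta\ln m$. ∎

**Remark 1.** In voting, one can take $C=O(\delta^{-4})$. Represent each outcome of $q$ by the permutation that exchanges its winner with the anchor's winner and fixes everything else. Now run Cut and Trade with parameter $2$ in place of $K$, keeping $\eta$ and $\gamma$ unchanged. No cycle is cut, so agent $i$ gets a full $\theta_i$-share of $q$. The proof goes through with $C=1+1024/\gamma$.

For a voting rule on $m$ alternatives, *worst-case* refers to all profiles with any number of agents. There is an absolute constant $c_0>0$ such that every randomized voting rule has worst-case utilitarian distortion at least $c_0\sqrt m$ [6] and worst-case proportional fairness at least $c_0\ln m$ [12].

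**Corollary 1.** For every voting rule $g$ and every $\delta\in(0,1]$, there is a randomized voting rule $h$ with the following properties.

- Its metric distortion is $O(\delta^{-4})$.
- Its worst-case utilitarian distortion and worst-case proportional fairness are each at most $1+\delta$ times those of $g$.
- Its Nash welfare is at least $1-\delta$ times that of $g$, on every profile and under all consistent utilities.

*Proof.* Let $f$ be a rule with metric distortion $3$ [13]. Apply Theorem 2 and Remark 1 with parameter $\delta/(1+1/c_0)$. The two lower bounds above absorb the additive terms. ∎

### 5.2 Preserving the Metric Guarantee

The same tools let us place the small loss on the metric side.

**Theorem 3.** For every instance, all lotteries $f$ and $g$, and every $\varepsilon\in(0,1]$, there is a lottery $h$ that is $(1+\varepsilon)$-safe for $f$ and has
$$\mathsf{dist}^{\mathsf U}(h)=O(\sqrt m/\varepsilon),\qquad \mathsf{PF}(h)=O(\log m/\varepsilon).$$
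Its shares of $g$ have weighted geometric mean $\Omega(\varepsilon)$. The distortion bound holds for all consistent utilities with $\max_bu_i(b)\le1\le\sum_bu_i(b)$ for each $i$, including unit-range utilities.

*Proof.* As before, assume that $f$ is a single outcome $x$. Let $p^1$ be the output of Cut and Trade on $(g+\mathsf{unif})/2$ with $K=2$ and $\gamma=1$. With $E=\mathcal N$ and $\gamma=1$, obtain $p^2$ from Lemma 6 with $\tau=1/\sqrt m$, and $p^3$ from Lemma 7. Put $\beta=\varepsilon/1026$ and
$$h=(1-3\beta)x+\beta(p^1+p^2+p^3).$$
The three lotteries are $1025$-, $2$-, and $2$-safe for $x$, so $h$ is $(1+\varepsilon)$-safe.

Lottery $p^1$ gives agent $i$ a $\theta_i/4$-share of both $g$ and $\mathsf{unif}$. By Lemma 4, the shares of $g$ under $h$ have weighted geometric mean at least $\beta/(4e)$, and $\mathsf{SW}(p^1)\ge1/(8m)$. For every outcome $y$, Lemma 6 then gives
$$\mathsf{SW}(y)\le2\sqrt m\,\mathsf{SW}(p^2)+\frac2{\sqrt m}\le16\sqrt m\,\big(\mathsf{SW}(p^1)+\mathsf{SW}(p^2)\big)\le\frac{16\sqrt m}\beta\,\mathsf{SW}(h).$$
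Finally, Lemma 7 gives $\mathsf{PF}(h)\le54\ln m/\beta$. ∎

**Committees and rankings.** Suppose that the output is a ranking of $\mathcal A$, and that voter $v$ has known position weights $w_{v1}\ge\dots\ge w_{vm}\ge0$. Her cost, or utility, is the position-weighted sum of her costs, or utilities, for the ranked alternatives. Committees of size $k$ with additive preferences are the case of weight $1$ on the first $k$ positions and $0$ elsewhere. Kizilkaya, Aggarwal, and Micha [16, Theorem 8] give a rule with metric distortion at most $3$ in this model.

**Corollary 2.** For rankings with known nonincreasing position weights, and for committees with additive preferences, there is a randomized rule with metric distortion at most $3+\varepsilon$ and utilitarian distortion $O(\sqrt m/\varepsilon)$, for every $\varepsilon\in(0,1]$.

*Proof.* Create a group for each position $j$. For each voter $v$ with $w_{vj}>0$, place a copy of $v$ in this group, with weight proportional to $w_{vj}$. Consistent metrics and utilities extend to the copies, and both objectives are unchanged up to scaling. Apply Theorem 3 to the rule of [16] with parameter $\varepsilon/3$. ∎

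## 6 Limits of Merging

We first show that the exponential constant in Theorems 1 and 2 is necessary, even for matching on a line.

**Proposition 1.** For every $\delta\in(0,1/4]$, there is a matching instance with outcomes $f$ and $g$ such that any lottery satisfying parts (a) and (b) of Theorem 2 has $C=2^{\Omega(1/\delta)}$.

*Proof.* Let $n=m=\lfloor1/(2\delta)\rfloor$. Place agent $i$ at $2^{i-1}$, alternative $a_0$ at $0$, and alternative $a_j$ at $2^j$ for $1\le j<n$. Agents break ties toward the larger coordinate.

Let $f$ assign $a_{i-1}$ to agent $i$, for a total distance of $1$. Let $g$ be the outcome of serial dictatorship in the order $1,\dots,n$. It assigns $a_i$ to each agent $i<n$ and $a_0$ to agent $n$, for a total distance of $2^n-1$. By induction along the order, $g$ is the only outcome that makes no agent worse off than $g$.

Part (b) and the AM–GM inequality give $\sum_i(1-\lambda_i)\le n\delta\le1/2$. Agent $i$ is worse off than under $g$ with probability at most $1-\lambda_i$. By the union bound, the lottery selects $g$ with probability at least $1/2$. Hence $C\ge(2^n-1)/2$. ∎

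In voting, unlike in matching, the instance-optimal distortions of the two worlds cannot be approximated together within constant factors.

**Proposition 2.** For all $D\ge1$ and $m\ge2$, there is a voting instance in which some lottery has utilitarian distortion at most $2$, but every lottery with metric distortion at most $D$ has utilitarian distortion at least $\frac14\sqrt{m/D}$.

*Proof.* Let $n=\lceil\sqrt{Dm}\rceil$. Agent $1$ ranks $b$ first. All other agents rank $a$ first and $b$ last. A fair coin between $a$ and $b$ gives everyone her top choice with probability $1/2$, so its utilitarian distortion is at most $2$.

On the line, place $b$ at $2$, agent $1$ at $1$, and everything else at $0$. Then $a$ costs $1/n$ and $b$ costs at least $1$. A lottery with metric distortion at most $D$ therefore selects $b$ with probability at most $D/n$.

Now give agent $1$ utility $1$ for $b$, and give the other agents utility $1/m$ for every alternative. The lottery has welfare at most $1/m+D/n^2\le2/m$. Alternative $b$ has welfare at least $1/n\ge1/(2\sqrt{Dm})$. ∎

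Metric distortion $3$ is always attainable in voting. So for constant $C$, the additive term in Theorem 2(c) cannot be $o(\sqrt m)$.

Finally, it matters that the groups are fixed. Consider committees of size $k$ in which each agent's cost and utility are those of her favorite member.

**Proposition 3.** In this committee model, for every $k\ge2$, there is an instance with $m=2k-1$ and lotteries $f$ and $g$ such that $\mathsf{dist}^{\mathsf U}(g)<2$, yet every lottery that is $C$-safe for $f$ with finite $C$ has utilitarian distortion greater than $m/4$.

*Proof.* Take $k$ central alternatives at mutual distance $1$, each with $k$ agents located at it. Take $k-1$ remote alternatives, each with one agent located at it and each at distance $L>1$ from all other locations. With fixed tie-breaking, the rankings do not depend on $L$.

Let $f$ select all the remote alternatives and one central alternative. Its cost does not depend on $L$, whereas a committee that omits a remote alternative has total distance at least $L$. Letting $L\to\infty$ shows that a safe lottery must always select every remote alternative.

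If each agent has utility $1$ for her top choice, such a lottery has total utility $2k-1$. The central committee has total utility $k^2$, and the ratio exceeds $m/4$. On the other hand, a uniformly random committee $g$ contains each agent's top choice with probability $k/m>1/2$, so its distortion is below $2$. ∎

## 7 Discussion

In randomized voting and matching, a metric guarantee can be added to a mechanism after that mechanism has been chosen for other reasons. Since our constructions treat both mechanisms as black boxes, future improvements in either world carry over to simultaneous guarantees.

The guarantees hold in expectation and use full rankings, and we do not claim that merging preserves strategyproofness. For committees and rankings we prove only Corollary 2. Theorem 2 treats the copies of a voter as separate agents, and we do not know whether it holds voter by voter with a constant independent of the number of positions.

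We have not optimized the constants. Proposition 1 determines their growth rate in general, but the correct dependence on $\delta$ in voting remains open. It would also be interesting to characterize the feasibility constraints under which merging is possible. Theorem 2 and Proposition 3 place fixed groups and freely chosen representatives on opposite sides of that boundary.
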